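# A First-Order Analysis of Lazy Learning with Finite-Horizon Constraints

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the lazy learner of Kveton, Yu, Theocharous, and Mannor, which competes with a pool of experts while violating few temporal constraints. We give a self-contained proof of its guarantees in which both terms of the regret bound come from one formula, the derivative of an expert's probability. The proof needs no convexity, no Taylor expansion, and no estimate of the exponential function. One more line divides the second term by four, which is the best possible constant.

## Introduction

Exponential weighting is a basic method for learning from expert advice (Littlestone & Warmuth 1994; Freund & Schapire 1997). Its frequent changes of expert are harmful when constraints span several time steps, since a change can break a constraint that every expert satisfies. Kveton *et al.* (2008) address this by drawing a new expert only once in $L$ steps.

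Their main result is their Proposition 3, which includes their Propositions 1 and 2. With $N$ experts, a horizon $T$, and a learning rate $\eta$, it bounds the regret by $\log(N)/\eta+\eta TL/2$ and the number of violated constraints by $(T/L)(\varepsilon+s)$. The parameters $\varepsilon$ and $s$ measure the imperfection of the experts and the overlap of the constraints. The second bound is a direct count. The difficulty lies in the first, which the authors derive from a general theorem on potential functions.

This paper proves the whole result from scratch. We let the probabilities of the experts evolve in continuous time and make two observations. A probability that starts at $1/N$ can grow by a factor of at most $N$, which gives the term $\log(N)/\eta$. It grows at a relative rate of at most $\eta$, and the lazy learner is on average $L/2$ time units out of date, which gives the term $\eta TL/2$.

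We begin with the problem and the known proofs. Then we prove the regret bound, add imperfect experts and overlapping constraints, and sharpen the constant.

## Online constrained optimization

At each step $t=1,\dots,T$, an agent plays an action $\theta_t$, earns $r_t(\theta_t)\in[0,1]$, and pays $c_t(\theta_t)\in[0,1]$. The functions $r_t$ and $c_t$ are arbitrary and are revealed after the action. For each $t$ in a set $\mathcal G\subseteq\{1,\dots,T\}$, there is a constraint $g_t(\boldsymbol\theta)\le c_0$. Here $g_t$ is any function of the costs paid in its *span*, the last $\tau$ steps up to and including $t$.

The agent has experts $\xi_1,\dots,\xi_N$. It picks a random index $e_t$ and plays $\theta_t=\xi_{e_t}(t)$. Its *regret* and *constraint violation* are:

$$
R=\max_{n}\sum_{t=1}^T r_t(\xi_n(t))-\sum_{t=1}^T \mathrm E[r_t(\theta_t)],
\qquad
V=\sum_{t\in\mathcal G}\mathbf 1_{[g_t(\boldsymbol\theta)>c_0]}.
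$$

As in Kveton *et al.* (2008), $\mathrm E[r_t(\theta_t)]$ stands for $\sum_n P(e_t=n)\,r_t(\xi_n(t))$, where $P$ is the distribution from which $e_t$ was drawn. This is the ordinary expectation when the rewards and advice do not react to the agent's draws. Our bounds on $R$ and $V$ hold for every realized sequence of rewards, costs, and advice.

### Existing work

Three routes to the regret bound are known. Each applies after $L$ consecutive steps are merged into one round.

Kveton *et al.* (2008) invoke Theorem 2.1 of Cesa-Bianchi and Lugosi (2006), which rests on a second-order expansion of a general potential.

The shortest direct proofs that we know track the sum of the weights. One passes from rewards to losses and then combines a quadratic bound on $e^{-z}$ with $1+z\le e^z$ (compare Hazan 2019, Theorem 1.5). Another uses Hoeffding's lemma and obtains the constant $1/8$ (Cesa-Bianchi & Lugosi 2006, Theorem 2.2). Qiao and Wu (2026) use the latter for batched experts. In both, the main step is an estimate of an exponential moment.

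The closest route to ours is through continuous time. It was introduced by Sorin (2009) and generalized by Kwon and Mertikopoulos (2017). We borrow their split of the regret into a continuous-time regret and a discretization error. Kwon and Mertikopoulos bound the first part by Fenchel's inequality and the envelope theorem. They bound the second by the strong convexity of the entropy and the duality between strong convexity and smoothness.

Our other ingredients also have precedents. Equation 1 below is the replicator equation (Taylor & Jonker 1978), whose no-regret property is known (Hofbauer, Sorin, & Viossat 2009). Discrete analogues of Equation 2 are used in learning with delays (Cesa-Bianchi *et al.* 2016).

Our contribution is to read both parts of the regret directly from the replicator equation, so that neither an exponential moment estimate nor convex analysis is needed. This is the sense in which the proof is simpler. The direct discrete proofs are of comparable length on the page, but each depends on a nonlinear estimate that has no counterpart in our proof of Proposition 1.

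## Lazy learning with constraints

Fix $\eta>0$ and an integer $L\ge1$. As in the original analysis, we split the horizon into $T/L$ *segments* of $L$ consecutive steps. The *lazy learner* maintains the weights:

$$
w_0(n)=1,\qquad w_t(n)=w_{t-1}(n)\exp[\eta\, r_t(\xi_n(t))].
$$

At step $mL+1$, for $m=0,1,\dots$, it draws an expert with probability proportional to $w_{mL}(n)$. It follows that expert until the segment ends.

### Non-overlapping constraints

We start with the regret bound, which does not depend on the constraints, and the easiest case of the violation bound.

**Proposition 1.** *The regret of the lazy learner satisfies:*

$$
R\le\frac{\log(N)}{\eta}+\frac{\eta TL}{2}.
$$

*If the experts satisfy all constraints and each span lies within one segment, then $V=0$.*

**Proof:** For real $u\in[t-1,t)$, let $x_n(u)=r_t(\xi_n(t))$. For $u\in[0,T]$, let $p(u)$ be the probability vector with:

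$$
p_n(u)\propto\exp\left[\eta\int_0^u x_n(v)\,dv\right].
$$

At integer times, $p$ is the normalized weight vector. So for $u\in[t-1,t)$, we have $\mathrm E[r_t(\theta_t)]=p(\bar u)\cdot x(u)$, where $\bar u=L\lfloor u/L\rfloor$ is the time of the latest draw.

The path $p$ is continuous, and smooth between integers. There the quotient rule gives:

$$
p_n'=\eta\,p_n\,(x_n-p\cdot x). \tag{1}
$$

In particular, $p_n'\le\eta p_n$. Hence for any fixed $y\in[0,1]^N$:

$$
(p\cdot y)'\le\eta\,p\cdot y\le\eta. \tag{2}
$$

The regret with respect to any expert $\xi_n$ is therefore:

$$
\begin{aligned}
&\int_0^T\big[x_n(u)-p(u)\cdot x(u)\big]\,du+\int_0^T\big[p(u)-p(\bar u)\big]\cdot x(u)\,du\\
&\qquad\le\frac1\eta\log\frac{p_n(T)}{p_n(0)}+\eta\int_0^T(u-\bar u)\,du\\
&\qquad\le\frac{\log(N)}{\eta}+\frac{\eta TL}{2}.
\end{aligned}
$$

In the first step, the left integrand equals $(\log p_n)'/\eta$ by Equation 1. The right integrand is bounded by integrating Equation 2 over $[\bar u,u]$, with $y=x(u)$ held fixed. The second step uses $p_n(0)=1/N$, $p_n(T)\le1$, and the fact that $u-\bar u$ has mean $L/2$ on each segment.

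Finally, a constraint whose span lies within a segment takes the same value for the learner as for the expert followed there. This proves the second claim. ■

For $N\ge2$, the choice $\eta=\sqrt{2\log(N)/(TL)}$ yields $R\le\sqrt{2TL\log(N)}$.

### Imperfect experts and overlapping constraints

We now state the main result of Kveton *et al.* (2008) in full. The counting argument is theirs.

**Proposition 2.** *Suppose that for every expert $\xi_n$ and every segment $\mathcal P$:*

$$
\sum_{t\in\mathcal P\cap\mathcal G}\mathbf 1_{[g_t(\xi_n)>c_0]}\le\varepsilon.
$$

*Suppose also that for any two consecutive segments, at most $s$ constraints have a span that meets both. Then the lazy learner satisfies:*

$$
R\le\frac{\log(N)}{\eta}+\frac{\eta TL}{2},
\qquad
V\le\frac TL(\varepsilon+s).
$$

**Proof:** The bound on $R$ was proved above. Consider the constraints that end in a segment $\mathcal P$. Those whose span lies within $\mathcal P$ take the same value for the learner as for its current expert, so at most $\varepsilon$ of them are violated. Every other span meets both $\mathcal P$ and the preceding segment, so there are at most $s$ such constraints. Summing over the $T/L$ segments bounds $V$. ■

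The cases $\varepsilon=s=0$ and $s=0$ are Propositions 1 and 2 of the original paper. For fixed $N$, $\varepsilon$, and $s$, taking $L$ of order $T^{1/3}$ and $\eta$ as above makes both bounds $O(T^{2/3})$.

If $L$ does not divide $T$, the regret bound still holds, because $u-\bar u$ has a smaller mean on the last segment. In the violation bound, $T/L$ becomes $\lceil T/L\rceil$.

### The best constant

The main result is now proved. The same argument also recovers the constant that is usually obtained from Hoeffding's lemma. The extra line is a form of the classical covariance bound of Grüss (1935).

**Proposition 3.** *The regret of the lazy learner satisfies:*

$$
R\le\frac{\log(N)}{\eta}+\frac{\eta TL}{8}.
$$

*For each $L$, no constant smaller than $1/8$ is valid for all $\eta$ and $T$, even when $N=2$.*

**Proof:** Let $\mu=p\cdot x\in[0,1]$. Since $x_n-\mu\le x_n(1-\mu)$, Equation 1 gives for any fixed $y\in[0,1]^N$:

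$$
(p\cdot y)'\le\eta\sum_n y_np_nx_n(1-\mu)\le\eta\,\mu(1-\mu)\le\frac\eta4.
$$

Using this in place of Equation 2 proves the bound.

For the second claim, take two experts and an even number of segments. Let their rewards be $(1,0)$ throughout odd segments and $(0,1)$ throughout even ones. In each pair of segments, both experts earn $L$, while the learner earns $L/2+L/(1+e^{\eta L})$ in expectation. Thus:

$$
R=\frac T4\tanh\frac{\eta L}{2}.
$$

If $R\le\log(2)/\eta+C\eta TL$ always holds, then letting $T\to\infty$ gives $C\ge\tanh(\eta L/2)/(4\eta L)$. Letting $\eta\to0$ gives $C\ge1/8$. ■

## Conclusions

The guarantees of the lazy learner follow from one derivative and one count. The integral of the replicator equation bounds the regret of a learner that is always up to date. The same equation limits how fast that learner moves, and so bounds the cost of lagging behind it.

The regret proof uses the schedule of draws only through the lag $u-\bar u$. It therefore also covers unequal segments and weights that arrive late. For any schedule with $0\le\bar u\le u$, it gives $R\le\log(N)/\eta+(\eta/4)\int_0^T(u-\bar u)\,du$.
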